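# No Linearization, No Cry: Coresets for Covering Grid Points by Analytic Slabs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f(p,x)$ be real-analytic near a product $K\times X$ of compact sets, and call $\{p\in K: |f(p,x)|\le r\}$ a slab. Let $P\subset K$ lie on a grid of spacing $1/\Delta$, and let $\varepsilon>0$. We look for a small $Q\subseteq P$ such that $k$ slabs containing $Q$ always contain $P$ once each $r$ is multiplied by $1+\varepsilon$. Here $f$, $K$, $X$ and $k$ are fixed, and the slabs may be arbitrarily thin. When $f$ is elementary, that is, built from arithmetic operations, exponentials, logarithms and trigonometric functions, we show that a number of points polynomial in $(\log\Delta)/\varepsilon$ suffices. Edwards and Varadarajan proved this for linear $f$. For an arbitrary analytic $f$ and fixed $\varepsilon$, we show that $\Delta^{o(1)}$ points suffice, and that no single subpolynomial bound works for all $f$. The same upper bounds hold for coresets that approximate sums of residuals. We bound the size of these coresets, but not the time needed to find them.

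## 1 Introduction

Fix compact sets $K\subset\mathbb R^d$ and $X\subset\mathbb R^m$, and a function $f(p,x)$ that is real-analytic on a neighborhood of $K\times X$. We think of $p$ as a data point and of $x$ as the parameters of a shape. For $x\in X$ and $r\ge0$, put
$$\mathrm{Slab}(x,r)=\{p\in K:|f(p,x)|\le r\}.$$
Its $\varepsilon$-expansion is $\mathrm{Slab}(x,(1+\varepsilon)r)$. A subset $Q$ of a finite set $P\subset K$ is a $(k,\varepsilon)$ *coreset* if, whenever the union of $k$ slabs contains $Q$, the union of their $\varepsilon$-expansions contains $P$. Taking $f(p,x)=x_0+x_1p_1+\dots+x_dp_d$ and $X=[-1,1]^{d+1}$ gives the usual slabs between parallel hyperplanes.

For these linear slabs, $(1,\varepsilon)$ coresets of constant size exist [1], but Har-Peled [12] showed that a $(2,1/2)$ coreset may need almost every point. Edwards and Varadarajan [9] found the remedy. If the points have integer coordinates bounded by $\Delta$, then $(\log\Delta/\varepsilon)^{O(1)}$ of them suffice. Varadarajan and Xiao [19] carried this over to sums of distances, and Tukan et al. [18] studied the dependence on the dimension for a larger expansion factor.

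These results reach other shapes, such as annuli and polynomially moving points, through linearization. The points are lifted by a polynomial map, and the shapes become linear slabs. This fails for transcendental shapes in two ways. A family such as $\sin(xp)$ has no finite linearization. And when a linearization does exist, the lifted points have left the grid. Replacing $f$ by a Taylor polynomial does not help, because that introduces an additive error, and a slab can be thinner than any error fixed in advance. The closest result we know for a transcendental family is the sensitivity bound of Maalouf et al. [15] for fitting a single sine wave.

We ask whether the grid helps only for polynomial shapes. For an integer $\Delta\ge2$, let $\mathcal D=K\cap\frac1\Delta\mathbb Z^d$. Call $f$ *elementary* if it is given by a finite expression in the coordinates and real constants, using addition, multiplication, reciprocals, $\exp$, $\ln$, $\sin$, $\cos$ and $\arctan$. On $K\times X$, all denominators must be nonzero and all arguments of $\ln$ positive. Our main result is the following.

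**Theorem 1.** *Let $K$ and $X$ be compact, let $f$ be real-analytic near $K\times X$, and let $k\ge1$. There is a constant $c=c(f,K,X,k)$ such that, for all $\Delta\ge2$ and $0<\varepsilon<1$, every $P\subseteq\mathcal D$ has a $(k,\varepsilon)$ coreset of size*

*(a) $O((\log\Delta/\varepsilon)^c)$, if $f$ is elementary;*

*(b) $O(\Delta^\delta/\varepsilon^c)$ for every fixed $\delta>0$, in general.*

The hidden constants depend on $f,K,X,k$, and in (b) also on $\delta$. The parameters of the slabs are arbitrary points of $X$, and there is no lower bound on their widths. Compactness cannot simply be dropped: for $f=\exp(-x_2(p-x_1)^2)$ with $x_2$ unbounded, a single slab can exclude any one grid point.

The coreset is produced in one pass by a greedy rule. Each step of the rule is a feasibility test in $k(m+1)$ real unknowns. For transcendental $f$ we make no claim about the cost of this test.

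Part (a) contains the size bound of [9]. Here are two further examples. First, any set of planar grid points in a fixed square has a polylogarithmic coreset for covering by $k$ vertical bands around sinusoids of bounded frequency. Amplitudes, phases and offsets are unrestricted, since
$$f((s,y),x)=x_1y+x_2+x_3\sin(x_5s)+x_4\cos(x_5s)$$
is homogeneous in $x_1,\dots,x_4$.

Second, let points move along circles in the plane, with centers, radii, phases and angular speeds taken from a bounded part of the grid. If $\gamma(p,\tau)$ is the position at time $\tau$, take $f=x_0+\langle(x_1,x_2),\gamma(p,\tau)\rangle$ and regard $\tau$ as a parameter. One subset of polylogarithmic size is then a coreset for $k$ strips at every moment of a fixed bounded time interval.

The theorem also gives coresets for sums.

**Corollary 1.** *Under the hypotheses of Theorem 1, fix $\nu>0$. Every $P\subseteq\mathcal D$ has a weighted subset that approximates $\sum_{p\in P}\min_{l\le k}|f(p,x_l)|^\nu$ to within a factor $1\pm\varepsilon$, for all $x_1,\dots,x_k\in X$. Its size obeys (a) or (b), respectively, with a larger $c$.*

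This applies, for instance, to least-squares fitting of grid data by $k$ neural networks of a fixed architecture, with $\tanh$ activations and bounded weights, where each point is charged to the network that fits it best.

**Technique.** The greedy rule keeps a point when some slabs cover the points kept so far and miss the new one by a margin. We bound the length of such a sequence. A Ramsey argument reduces the problem to $k=1$.

The proof in [9] uses the fact that a grid point cannot be extremely close to a flat spanned by grid points without lying on it. We have no such fact for transcendental shapes. Its place is taken by a statement about all the grid points of an extremely thin slab: locally, they satisfy one polynomial equation of small degree. We then continue inside the variety that this equation defines. The dimension drops each time, so this happens at most $d$ times. Slabs that are not extremely thin are handled by Taylor approximation and a volume argument.

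The polynomial equation comes from the determinant method of Bombieri and Pila [5]. Pila and Wilkie [17] developed that method for counting rational points, and Habegger [11] treated points that are merely close to a set. Binyamini and Novikov [3] obtained polylogarithmic counts for elementary functions. Parts (a) and (b) are coreset analogues of [3] and [17]. They do not follow directly from those counts, which discard the algebraic part of a set, because our points may fill an algebraic variety and "thin" must then be measured relative to that variety. For this we cover varieties by polylogarithmically many holomorphic charts, in the spirit of [4, 7]. We give a direct construction of the charts we need.

**Is analyticity enough for a polylogarithmic bound?** It is not, and part (b) is the best general statement.

**Theorem 2.** *Let $g(\Delta)=\Delta^{o(1)}$, $K=[-1,1]^3$ and $X=[0,1]$. There is an entire function $f$ such that, for infinitely many $\Delta$, some $P\subseteq\mathcal D$ has at least $g(\Delta)$ points and no $(2,1/2)$ coreset other than itself.*

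*Proof.* We combine Har-Peled's example with the standard construction of analytic curves having many rational points (see [16]). We define rational polynomials $\alpha_j,\beta_j$, starting from $\alpha_0=\beta_0=0$.

Suppose $\alpha_{j-1},\beta_{j-1}$ have degree at most $e\ge1$ and common denominator $M$. Choose $n=n_j>j$ so large that $\Delta_j=Mn^e$ satisfies $g(\Delta_j)\le n$. Let $P_j$ consist of the points
$$p_i=(i/n,\ \alpha_{j-1}(i/n),\ \beta_{j-1}(i/n)),\qquad 1\le i\le n.$$
They lie on the grid of spacing $1/\Delta_j$. Take rational polynomials $a,b$ with $a(i/n)=4^i$ and $b(i/n)=4^{-i}$, and put $\alpha_j=\alpha_{j-1}+\tau_ja$ and $\beta_j=\beta_{j-1}+\tau_jb$. Choose the rational number $\tau_j>0$ so that, on the complex disc of radius $j$, both added terms are at most $2^{-j}$, and at most $2^{-j}\tau_l4^{-n_l-1}$ for every $l<j$.

Then $P_j\subset K$, and the limits $\alpha,\beta$ are entire. Put
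$$f((s,v,w),x)=(1-x)(v-\alpha(s))+x(w-\beta(s)).$$
On $P_j$, the numbers $|f(p_i,0)|/(\tau_j4^i)$ and $|f(p_i,1)|/(\tau_j4^{-i})$ lie in $[3/4,5/4]$. So $\mathrm{Slab}(0,\frac54\tau_j4^{i-1})$ and $\mathrm{Slab}(1,\frac54\tau_j4^{-i-1})$ cover $P_j\setminus\{p_i\}$, while their $1/2$-expansions miss $p_i$. ∎

Section 2 collects the analytic and algebraic tools. Section 3 proves Theorem 1 and Corollary 1.

## 2 Preliminaries

Write $L=\log_2\Delta$. For $z\in\mathbb C^t$, let $|z|$ be the maximum norm, and let $\mathbb B^t=\{|z|<1\}$. Put $\|H\|_r=\max_{|z|\le r}|H(z)|$. If $H$ is holomorphic and bounded by 1 on $\mathbb B^t$, then its Taylor coefficients at 0 are bounded by 1.

By enlarging $K$ and $X$ slightly, we may assume that they are finite unions of closed boxes. Choose a bounded open semialgebraic set $U\subset\mathbb C^d$, containing the $r_0$-neighborhood of $K$ for some $r_0>0$, such that $f$ is holomorphic near $\overline U\times X$. In the elementary case, require the same of every subexpression. The restriction of $f$ to $\overline U\times X$ is definable in the o-minimal structure $\mathbb R_{\rm an}$ (see [8]), and *definable* will refer to this structure.

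Consider systems in unknowns $(p,w)\in U\times\mathbb C^e$, with $e\le d+1$, that consist of one equation $f(p,x)=a$ and $d+e-1$ polynomial equations of degree at most $D$. Here $x\in X$ and $a\in\mathbb C$ are fixed. A solution is *nondegenerate* if the Jacobian there is nonzero. Let $\mu(D)$ be one plus the supremum, over all such systems, of the number of nondegenerate solutions.

**Proposition 1.** *$\mu(D)$ is finite. If $f$ is elementary, then $\mu(D)\le D^{O(1)}$ for $D\ge2$.*

*Proof.* For fixed $D$, the sets of nondegenerate solutions are discrete and form a definable family. Their sizes are therefore uniformly bounded [8].

For elementary $f$ we use Khovanskii's theorem [14, §1.4]. It concerns square real systems that are polynomial of degree at most $D$ in a fixed number of unknowns, exponentials of linear forms, and sines and cosines of linear forms. In a region where the arguments of the sines and cosines lie in fixed bounded intervals, such a system has $D^{O(1)}$ nondegenerate solutions.

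Introduce an unknown for each subexpression of $f$. Write $v=1/s$, $v=\ln s$ and $v=\arctan s$ as $vs=1$, $e^v=s$ and $\sin v=s\cos v$. Every new equation has nonzero derivative in its new unknown, so nondegenerate solutions stay nondegenerate. The values of the subexpressions are bounded on $\overline U\times X$. Separating real and imaginary parts gives a system of Khovanskii's form. ∎

This is the only place where we use that $f$ is elementary. We also need the following theorem of Chernikov and Starchenko [6, Theorem 1.9, applied to measures with finite support]. The semialgebraic case is due to Alon et al. [2].

**Proposition 2.** *For every definable relation $\mathcal R\subseteq\mathbb R^a\times\mathbb R^b$ there is $\gamma>0$ with the following property. Any finite sets $A\subset\mathbb R^a$ and $B\subset\mathbb R^b$ have subsets $A',B'$, of sizes at least $\gamma|A|$ and $\gamma|B|$, such that $A'\times B'$ is contained in $\mathcal R$ or is disjoint from it.*

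### Three lemmas on holomorphic functions

The first lemma is classical (see [13, Chapter 2]). We include a proof.

**Lemma 1.** *If $g$ is holomorphic on $\mathbb B^1$ and takes almost every value at most $\mu$ times, then $\|g\|_{1/2}\le e^{200\mu}\|g\|_{1/4}$.*

*Proof.* We may assume $\|g\|_{1/4}=1$ and $\|g\|_{1/2}=e^a$ with $a>0$. Let $\phi$ be $\ln|g|$ truncated to $[0,a]$. Changing variables by $w=g(z)$ gives
$$\int_{\mathbb B^1}|\nabla\phi|^2\le\mu\int_{1<|w|<e^a}|w|^{-2}=2\pi\mu a.$$
Hence $I=\int_{\mathbb B^1}|\nabla\phi|\le\pi\sqrt{2\mu a}$.

Let $1/2<r<1$. Since $\phi=0$ for $|z|\le1/4$, integration along radii shows that the mean of $\phi$ on $|z|=r$ is at most $I$. By the maximum principle, $\phi=a$ somewhere on this circle. Thus $a\le I+\int_{|z|=r}|\nabla\phi|$. Integrating over $r$ gives $a\le3I$, so $a\le18\pi^2\mu$. ∎

The next lemma is our form of the determinant method.

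**Lemma 2.** *Let $H,g_1,\dots,g_n$ be holomorphic and bounded by 1 on $\mathbb B^t$. Let $z_1,\dots,z_n$ satisfy $|z_b|\le r\le1/2$ and $|H(z_b)|\le\eta$. Let $s\ge1$, and let $N$ be the number of monomials of degree less than $s$ in $t$ variables. Then*
$$|H(0)|^N\,\bigl|\det(g_a(z_b))\bigr|\le(n+N)!\,\bigl(2^{tn}(2r)^{sn}+\eta\bigr).$$

*Proof.* Form a square matrix $T$ with one row for each function $g_a$, and one for each function $z^\alpha H$ with $\alpha$ of degree less than $s$. The first $n$ columns hold the values at $z_1,\dots,z_n$. The other $N$ columns hold the Taylor coefficients of degree less than $s$. All entries are bounded by 1.

The values of $z^\alpha H$ at the points $z_b$ are at most $\eta$. The Taylor coefficients of these functions form a triangular block with diagonal entries $H(0)$. Expanding over permutations, we see that $\det T$ differs from $H(0)^N\det(g_a(z_b))$ by at most $(n+N)!\,\eta$.

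Now subtract multiples of the last $N$ columns from the first $n$, so that each value is replaced by its Taylor remainder of order $s$. Such a remainder is at most $\sum_{\deg\beta\ge s}r^{\deg\beta}\le2^t(2r)^s$. Hence $|\det T|\le(n+N)!\,2^{tn}(2r)^{sn}$. ∎

The third lemma handles slabs that are not extremely thin. Its volume argument is the one used for online coresets in [20].

**Lemma 3.** *Let $H_1,\dots,H_n$ be holomorphic and bounded by 1 on $\mathbb B^t$. Let $|z_i|\le1/2$, $0<\eta\le1/2$ and $0<\varepsilon<1$. Suppose that $|H_i(z_i)|\ge\eta$ for all $i$, and that $|H_i(z_i)|>(1+\varepsilon)|H_i(z_j)|$ for all $j<i$. Then $n=O((\varepsilon^{-1}\log(1/\eta))^{t+2})$.*

*Proof.* Choose an integer $q=O(\varepsilon^{-1}\log2n)$ with $(1+\varepsilon)^q\ge8\sqrt n$. Put $\theta=\eta^q$ and $a_i=|H_i(z_i)|^q\ge\theta$. For some $s=O(\log(2n/\theta))$, the Taylor polynomial $T_i$ of $H_i^q$ of degree less than $s$ has error at most $\theta/(8\sqrt n)$ on $|z|\le1/2$. Therefore
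$$|T_i(z_i)|\ge a_i/2,\qquad|T_i(z_j)|\le a_i/(4\sqrt n)\quad(j<i).$$

Write $T_i(z_j)=b_i^*v_j$, where $v_j\in\mathbb C^N$ lists the monomials at $z_j$ and $N\le s^t$. The entries of $b_i$ and $v_j$ are bounded by 1. Put $\lambda=\theta^2/(16N)$ and $W_i=\lambda I+\sum_{j\le i}v_jv_j^*$. Then $b_i^*W_{i-1}b_i\le a_i^2/8$. By the Cauchy–Schwarz inequality, $v_i^*W_{i-1}^{-1}v_i\ge2$, and so $\det W_i\ge3\det W_{i-1}$.

The trace of $W_n$ is at most $(\lambda+n)N$, so $3^n\le(1+n/\lambda)^N$. This gives $n=O((\varepsilon^{-1}\log(2n)\log(1/\eta))^{t+1})$, which implies the claim. ∎

### Grid points on varieties

From now on we identify $p\in\mathcal D$ with the integer point $\Delta p$. An integer polynomial has *complexity* $D\ge2$ if its degree is at most $D$ and its coefficients are at most $\Delta^D$ in absolute value. The number of variables will always be at most $d$. The standard bounds show that products, factors, resultants and discriminants of polynomials of complexity $D$ have complexity $D^{O(1)}$.

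A polynomial is *regular* in a variable if its leading coefficient in that variable is a nonzero constant. Any nonzero polynomial $F(u_1,\dots,u_i)$ of degree at most $D$ can be made regular in $u_i$ by a *shear*, that is, a substitution $u_j\mapsto u_j+c_ju_i$ for $j<i$, with integers $0\le c_j\le D$. It suffices that the top-degree form of $F$ be nonzero at $(c_1,\dots,c_{i-1},1)$.

A set $S\subseteq\mathcal D$ has *type* $(t,D)$ if there are coordinates $(u,y)\in\mathbb Z^t\times\mathbb Z^{d-t}$ on $\mathbb Z^d$ with two properties.

1. The change of coordinates is linear, and its matrix and the inverse matrix have integer entries bounded by $D$.
2. For each $j\le d-t$, all points of $S$ satisfy an equation $Y_j(u,y_j)=0$, where $Y_j$ is nonconstant, regular in $y_j$, and of complexity $D$.

The whole grid has type $(d,2)$. A set of type $(0,D)$ has at most $D^d$ points.

**Lemma 4.** *Let $S$ have type $(t,D)$ with $t\ge1$, and let $F(u)\not\equiv0$ have complexity $D$. Then the points of $S$ with $F(u)=0$ form a set of type $(t-1,D^{O(1)})$.*

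*Proof.* We may assume that $F$ is nonconstant. Shear $u$ to make $F$ regular in $u_t$, and use $F$ as the equation for $u_t$. Replace each $Y_j$ by its resultant with $F$ in $u_t$. Up to a nonzero constant, this is the product of $Y_j(u_1,\dots,u_{t-1},\xi,y_j)$ over the roots $\xi$ of $F$. So it is nonconstant and regular in $y_j$, and it vanishes at the points in question. ∎

**Lemma 5.** *Let $S$ have type $(t,D)$ with $t\ge1$, and let $0<\rho\le1/4$. For some $D_1=D^{O(1)}$ there are coordinates $(u,y)$ in which $S$ has type $(t,D_1)$, a polynomial $F(u)\not\equiv0$ of complexity $D_1$, and $(DL)^{O(1)}\rho^{-2t}$ holomorphic maps $\psi:\mathbb B^t\to\Delta U$, called charts, such that:*

*(i) every point of $S$ with $F(u)\ne0$ equals $\psi(z)$ for some chart $\psi$ and some $|z|\le\rho$;*

*(ii) for every chart and every $x\in X$, the function $H(z)=f(\psi(z)/\Delta,x)$ satisfies $\|H\|_{1/2}\le\rho^{-300\mu(D_1)}\|H\|_\rho$.*

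*Proof.* Write $(u,y)=(v_1,\dots,v_d)$. Below, $R_i$ is an integer of size at most $D^{O(1)}\Delta$ that exceeds $|v_i|$ on $S$. The letter $B$ denotes a sufficiently large bound of the form $D^{O(1)}L$, which may increase from one step to the next.

*Projection.* For $i>t$, let $G_i(u,v_i)$ be the squarefree part of $(v_i-R_i)Y_{i-t}$. Let $J_t(u)$ be the product of the discriminants of these polynomials in their last variables. An empty product is 1, as is the discriminant of a linear polynomial.

Then do the following for $i=t,\dots,1$. Shear $v_1,\dots,v_i$ to make $J_i$ regular in $v_i$. Let $G_i(v_1,\dots,v_i)$ be the squarefree part of $(v_i-R_i)J_i$, and let $J_{i-1}$ be its discriminant in $v_i$. Later shears change neither $v_i$ nor the regularity of $G_i$ in $v_i$.

All these polynomials are nonzero and have complexity $D^{O(1)}$. The roots of $G_1$ are simple. For $1\le i<t$, the roots of $G_{i+1}$ in its last variable are simple wherever $G_i\ne0$. The same holds for $G_{t+1},\dots,G_d$ wherever $G_t\ne0$. Put $F=G_1\cdots G_t$, and let $S'$ be the set of points of $S$ with $F\ne0$.

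*Refinement.* We will use the following operation several times. Let $\varphi$ be a map on $\mathbb B^i$, let $Z\subset\{|z|\le1/2\}$ be finite, and let $\sigma\le1/4$ and $\rho'\le1/2$. Choose a maximal $\sigma\rho'$-separated subset of $Z$. Replace $\varphi$ by the maps $z\mapsto\varphi(z_0+\sigma z)$, with $z_0$ in this subset. There are $O((\sigma\rho')^{-2i})$ new maps. Each point of $\varphi(Z)$ has a preimage of norm at most $\rho'$ under one of them.

Suppose that $g$ is holomorphic and has no zeros on $\mathbb B^i$, that $|g|\le e^B$ everywhere, and that $|g|\ge e^{-B}$ on $Z$. The Borel–Carathéodory inequality, applied along complex lines through $z_0$, gives
$$\left|\ln\frac{g(z_0+\sigma z)}{g(z_0)}\right|\le16B\sigma\qquad(z\in\mathbb B^i).\tag{1}$$

*The free coordinates.* For $i=0,\dots,t$ we construct $(DL)^{O(1)}$ holomorphic maps $\varphi:\mathbb B^i\to\mathbb C^i$. They will be bounded by $e^B$, and $G_1,\dots,G_i$ will have no zeros on their images. Moreover, the first $i$ coordinates of each point of $S'$ will equal $\varphi(z)$ for one of the maps and some $|z|\le1/2$. We assign each point to one such pair $(\varphi,z)$. The case $i=0$ is trivial.

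Let $\varphi$ be a map at level $i<t$. The roots of $G_{i+1}(\varphi(z),\cdot)$ are simple and $\mathbb B^i$ is simply connected. So the roots are holomorphic functions $\xi_a(z)$, and regularity bounds them by $e^B$. Their pairwise differences have no zeros. At an assigned point the discriminant is a nonzero integer, so the differences are at least $e^{-B}$ there. Refine with $\rho'=1/2$ and with $\sigma$ a small multiple of $1/B$. By (1), we may now assume that every difference $\xi_b-\xi_a$ stays within 1% of its value at 0.

Take a point of $S'$ assigned to $(\varphi,z^*)$. Let $\xi_a(z^*)$ be the root nearest to its coordinate $v_{i+1}$, and put $w=v_{i+1}-\xi_a(z^*)$. The value of $G_{i+1}$ at this point is a nonzero integer, so $e^{-B}\le|w|\le e^B$. There is a fixed set of $O(B)$ nonzero complex numbers, independent of the point, that contains a $w_0$ with $|w-w_0|\le|w_0|/100$. Define
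$$\varphi'(z,\zeta)=\bigl(\varphi(z),\ \xi_a(z)+w_0(1+\zeta/50)\bigr).$$
Our point has a preimage under $\varphi'$ with $|\zeta|\le1/2$.

We check that $G_{i+1}$ has no zeros on the image. Put $w'=w_0(1+\zeta/50)$. Since $w'\ne0$, the root $\xi_a$ is avoided. For $b\ne a$, let $\omega$ and $\omega'$ be the values of $\xi_b-\xi_a$ at $z^*$ and at $z$. By the choice of $a$ we have $|w|\le|\omega-w|$, and hence $|\omega|\le2|\omega-w|$. Also $|\omega'-\omega|\le0.03|\omega|$ and $|w'-w|\le0.04|w|$. Therefore $|\omega'-w'|\ge0.9|\omega-w|>0$.

Keep the maps $\varphi'$ that arise from some point of $S'$. There are $(DL)^{O(1)}$ of them, which completes level $i+1$.

*The other coordinates.* Let $\varphi$ be a map at level $t$. For $i>t$, the roots of $G_i(\varphi(z),\cdot)$ are again holomorphic, distinct and bounded by $e^B$. For each assigned point, extend $\varphi$ by the $d-t$ roots that pass through the point. This gives $D^{O(1)}$ maps into $\mathbb C^d$ for each $\varphi$.

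On each of these maps, every function $v_i-R_i$ is free of zeros. For $i\le t$, this is because it divides $G_i$. For $i>t$, it is because $v_i$ and $R_i$ are different roots of $G_i$. At assigned points, $1\le|v_i-R_i|\le2R_i$. Refine once more, with $\rho'=\rho$ and a sufficiently small $\sigma=(DL)^{-O(1)}$. By (1), each resulting map, written in the original coordinates, stays within distance $r_0\Delta$ of a point of $S'$. Its image therefore lies in $\Delta U$. These maps are the charts, and (i) holds.

*Growth.* Let $\xi_i$ now denote the root used in defining $v_i$, for $i\le t$. Refinement changes each $z_i$ by an affine substitution. So each chart satisfies, for some constants $\alpha_i,\beta_i$,
$$G_i(v_1,\dots,v_{i-1},\xi_i)=0,\quad v_i=\xi_i+\alpha_i+\beta_iz_i\quad(i\le t),\qquad G_i(u,v_i)=0\quad(i>t).$$
The Jacobian of these $d+t$ equations in the unknowns $\xi_i,v_i$ is triangular, and it is nonsingular because the roots are simple.

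Restrict $z$ to a complex line through 0, and add the equation $f(p,x)=a$, where $p$ is the point with coordinates $v$, divided by $\Delta$. A point of the line at which $H=a$, and at which $H$ has nonzero derivative along the line, gives a nondegenerate solution. Hence $H$ takes almost every value at most $\mu(D_1)$ times on the line. Lemma 1, applied on all such lines, gives $\|H\|_{2r}\le e^{200\mu(D_1)}\|H\|_r$ for $r\le1/4$. Iterating at most $\log_2(1/\rho)$ times proves (ii). ∎

We can now show that the grid points of an extremely thin slab satisfy a new equation. The parameter $\kappa$ trades the number of charts against the degree of that equation.

**Lemma 6.** *Let $\kappa\ge1$ be an integer, and apply Lemma 5 with $\rho=2^{-8}\Delta^{-1/\kappa}$. There is $D_2\ge D_1$, with $D_2=(\kappa D_1\mu(D_1))^{O(1)}$, for which the following holds. Let $\psi$ be a chart and $x\in X$, and suppose that $H=f(\psi/\Delta,x)$ is not identically zero. Then the points $\psi(z)\in S$ with*
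$$|z|\le\rho,\qquad|H(z)|\le\Delta^{-D_2}\|H\|_{1/2}$$
*all lie in the zero set of one nonzero polynomial in $u$ of complexity $D_2$.*

*Proof.* Normalize so that $\|H\|_{1/2}=1$. On $\Delta U$, the coordinates $u$ are bounded by some $R\ge1$ with $R\le D_1^{O(1)}\Delta$. Choose an integer $M=(\kappa D_1\mu(D_1))^{O(1)}$ such that $M\ge t$, $M\ge300\mu(D_1)$ and $R\le\rho^{-M}$. By Lemma 5(ii), there is $z_0$ with $|z_0|\le\rho$ and $|H(z_0)|\ge\rho^M$.

Pass to the variable $\zeta=4(z-z_0)$. Then $|H|\le1$ for $\zeta\in\mathbb B^t$. The points in the statement have $|\zeta|\le r=8\rho$, and $2r\le\sqrt\rho$. For a large constant integer $C$, put
$$E=CM^{t+1},\qquad n=\binom{E+t}{t},\qquad s=8ME,\qquad\eta=\rho^{sn/2}.$$
Let $N$ be as in Lemma 2, so that $E^t/t!\le n\le N\le s^t$. Since $\rho\ge\Delta^{-9}$, we can choose $D_2=M^{O(1)}$ with $\Delta^{-D_2}\le\eta$.

Take any $n$ of the points, and evaluate at them the $n$ monomials in $u$ of degree at most $E$. The determinant $\Theta$ of this matrix is an integer. Apply Lemma 2, taking for $g_a$ the monomials in $u/R$. We obtain
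$$|\Theta|\le R^{En}\rho^{-MN}(2N)!\,2^{tn+1}\rho^{4MEn}\le\rho^{\,2MEn-N(M+2\log_22N)}.$$
The last exponent is positive if
$$2E>t!\,8^tM^{t-1}\bigl(M+2+2t\log_2(8ME)\bigr).$$
The right side is $O(M^{t+1}\log C)$, so this holds when $C$ is large enough. Then $|\Theta|<1$, and so $\Theta=0$.

The matrix of monomials at all the points therefore has rank less than $n$. By Cramer's rule it has a nonzero integer kernel vector with entries at most $n!\,R^{En}\le\Delta^{M^{O(1)}}$. This vector gives the polynomial, after enlarging $D_2$ if necessary. ∎

## 3 The Coreset Construction

Start with $Q=\emptyset$, and scan the points of $P$ in any order. Add the current point $p$ to $Q$ if there are $k$ slabs that cover the current $Q$ and whose $\varepsilon$-expansions all miss $p$. Otherwise discard $p$.

### Proof of the Coreset Property

Suppose that $k$ slabs cover the final set $Q$, and let $p$ be a discarded point. These slabs also cover the set that was held when $p$ was scanned. Since $p$ was discarded, one of their $\varepsilon$-expansions contains it. So $Q$ is a $(k,\varepsilon)$ coreset, and it remains to bound its size.

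### Size for One Slab

A *ladder* is a sequence $(p_1,x_1),\dots,(p_n,x_n)$ in $\mathcal D\times X$ such that $f(p_i,x_i)\ne0$ for all $i$, and
$$|f(p_i,x_i)|>(1+\varepsilon)|f(p_j,x_i)|\qquad\text{for all }j<i.$$
The points of a ladder are distinct, and every subsequence of a ladder is a ladder. Let $\Lambda(t,D)$ be the maximum length of a ladder whose points form a set of type $(t,D)$. Then $\Lambda(0,D)\le D^d$, and we want to bound $\Lambda=\Lambda(d,2)$.

Fix an integer $\kappa\ge1$. Consider a ladder whose points form a set $S$ of type $(t,D)$, with $t\ge1$. Apply Lemmas 5 and 6 to $S$. By Lemma 4, the points with $F(u)=0$ number at most $\Lambda(t-1,D_1^{O(1)})$. Assign each remaining point to one of the $(DL)^{O(1)}\Delta^{2t/\kappa}$ charts.

Fix a chart $\psi$, and renumber the subsequence assigned to it. Its points are $\psi(z_i)$, with $|z_i|\le\rho$. The functions $H_i=f(\psi/\Delta,x_i)$ are not identically zero. Call an index $i$ *thin* if $|H_i(z_i)|\le\Delta^{-D_2}\|H_i\|_{1/2}$.

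Suppose that there is a thin index, and let $i$ be the last one. The ladder inequalities give
$$|H_i(z_j)|\le\Delta^{-D_2}\|H_i\|_{1/2}\qquad\text{for all }j\le i.$$
By Lemma 6, the first $i$ points satisfy a nonzero polynomial equation in $u$ of complexity $D_2$. By Lemma 4, they form a set of type $(t-1,D_2^{O(1)})$. Hence $i\le\Lambda(t-1,D_2^{O(1)})$.

To the later indices, or to all of them if none is thin, apply Lemma 3. Use the functions $H_j(z/2)/\|H_j\|_{1/2}$, the points $2z_j$, and $\eta=\Delta^{-D_2}$. There are $O((D_2L/\varepsilon)^{t+2})$ such indices.

Summing over the charts gives
$$\Lambda(t,D)\le(DL)^{O(1)}\Delta^{2t/\kappa}\Bigl(\Lambda(t-1,D')+(D'L/\varepsilon)^{O(1)}\Bigr),\qquad D'=\bigl(\kappa D\,\mu(D^{O(1)})\bigr)^{O(1)}.$$
The constants in the exponents do not depend on $\kappa$. Let $D^*$ be the result of applying the map $D\mapsto D'$ a total of $d$ times, starting from 2. Then
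$$\Lambda\le\Delta^{d(d+1)/\kappa}\,(D^*L/\varepsilon)^{O(1)}.\tag{2}$$

If $f$ is elementary, take $\kappa=\lceil L\rceil$. Then $\Delta^{1/\kappa}\le2$, and Proposition 1 gives $D^*=(2L)^{O(1)}$. So $\Lambda=(2L/\varepsilon)^{O(1)}$.

For general $f$, take $\kappa$ to be a large constant. By Proposition 1, $D^*$ is then a constant too. So (2) gives $\Lambda=O(\Delta^\delta/\varepsilon^{c_0})$ for any fixed $\delta>0$, with $c_0$ independent of $\delta$.

### Size for $k$ Slabs

Let $p_1,\dots,p_n$ be the points of $Q$ in the order of insertion. Let $x_i^1,\dots,x_i^k$ be the parameters of the slabs that caused $p_i$ to be added. All the values $f(p_i,x_i^l)$ are nonzero. Say that a pair $j<i$ has *color* $l$ if
$$|f(p_i,x_i^l)|>(1+\varepsilon)|f(p_j,x_i^l)|.$$
Every pair has at least one color, because $p_j$ lies in one of the slabs and $p_i$ lies outside its expansion.

For a nonempty set $I$ of indices, let $\lambda_l(I)$ be the size of a largest subset of $I$ in which all pairs have color $l$. Such a subset is a ladder. So the product $\Phi(I)=\prod_{l\le k}\lambda_l(I)$ lies between 1 and $\Lambda^k$.

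Having color $l$ is a fixed definable relation between $p_j$ and the triple $(p_i,x_i^l,\varepsilon)$. Let $\gamma$ be its constant in Proposition 2. Suppose $|I|\ge2$. Split $I$ into an earlier and a later half, and apply the proposition once for each color. We obtain subsets $I_1$ and $I_2$ of the two halves, each of size at least $\gamma^k|I|/3$, such that each color occurs on all of $I_1\times I_2$ or on none of it.

Some color $l$ therefore occurs on all of $I_1\times I_2$, and $\lambda_l(I_1)+\lambda_l(I_2)\le\lambda_l(I)$. It follows that one of $I_1,I_2$ has at most half the value of $\Phi$. Pass to that set and repeat. Starting from $\{1,\dots,n\}$, we reach a single index after at most $k\log_2\Lambda$ steps. Hence
$$n\le(3/\gamma^k)^{k\log_2\Lambda}=\Lambda^{c_1},$$
where $c_1$ depends only on $f,K,X,k$. The two bounds on $\Lambda$ now give (a) and (b), the latter after replacing $\delta$ by $\delta/c_1$. This proves Theorem 1. ∎

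### Sums of Residuals

We derive Corollary 1 by the peeling argument of [19] and the sampling method of [10]. Discard the points for which $f(p,\cdot)$ vanishes on all of $X$. Let $Q_1$ be a $(k,1/2)$ coreset of $P$, let $Q_2$ be one of $P\setminus Q_1$, and continue until no points remain. Each of these sets is nonempty and has size at most $s$, the bound of Theorem 1.

Given $x_1,\dots,x_k$, write $e(p)=\min_l|f(p,x_l)|$ and $\mathrm{cost}=\sum_{p\in P}e(p)^\nu$. If $p\in Q_i$, then each of $Q_1,\dots,Q_i$ contains a point $q$ with $e(q)\ge\frac23e(p)$. Therefore $e(p)^\nu\le\sigma_p\cdot\mathrm{cost}$, where $\sigma_p=(3/2)^\nu/i$. Since $|P|=O(\Delta^d)$, the sum $\Sigma=\sum_p\sigma_p$ is $O(sL)$.

Give $p$ the probability $\sigma_p/\Sigma$. When the cost is nonzero, the function $p\mapsto e(p)^\nu/(\sigma_p\cdot\mathrm{cost})$ takes values in $[0,1]$ and has mean $1/\Sigma$. Its superlevel sets are traces of the definable family $\{(p,w):\min_l|f(p,x_l)|\ge rw\}$ on the pairs $(p,\sigma_p^{1/\nu})$. They therefore have bounded VC-dimension (see [6, §2]).

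By the VC theorem, there is a sample of size $(2\Sigma/\varepsilon)^{O(1)}$ that estimates the probabilities of all these sets to within $\varepsilon/\Sigma$. It then estimates all the means to within $\varepsilon/\Sigma$ as well. Give each sampled point the weight $\Sigma/\sigma_p$, divided by the sample size. The weighted sum is within a factor $1\pm\varepsilon$ of the cost, and it is zero when the cost is zero. ∎
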